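\documentclass{article}

\usepackage{amsthm}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{algorithm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\1}{\mathbf 1}
\newcommand{\CC}{\mathcal C}
\DeclareMathOperator{\E}{\mathrm E}

\title{Recovering Nonuniform Planted Partitions in Sublinear Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The \emph{planted partition problem} asks for the $k$ hidden clusters of an $n$-vertex random graph whose edge probability is a constant $p$ inside clusters and a constant $q<p$ between them. We show that if every cluster has size $\Omega(\sqrt{n\log n})$, then the partition can be recovered exactly in expected time $O(n^{1.63})$, polynomially less than the size of the input. The cluster sizes $s_1,\ldots,s_k$ are otherwise arbitrary, and neither they nor $k$ are known. If every cluster has size at least $n^{0.56}$, the time needed for error probability $\eta\le 1/n$ is $O(\sum_{i,j}\min\{s_i,s_j\}+n\log(1/\eta))$. For $0<q<p<1$ and $k\geq2$ we prove that this is optimal for every list of sizes.

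The algorithm still succeeds in polynomial time, with probability $1-2^{-\Omega(\sqrt n)}$, when the smallest size $s$ is only $\Omega(\sqrt n)$. It therefore covers all partitions recovered by Cole's iterated projection algorithm. For $s=O(\sqrt{n\log n})$ it reads only an $e^{-\Omega(s^2/n)}$ fraction of the adjacency matrix.
\end{abstract}

\section{Introduction}

An instance of the \emph{planted partition problem} is a random graph on $n$ vertices that have been divided into hidden clusters $C_1,\ldots,C_k$. Two vertices are adjacent with probability $p$ if they share a cluster and with probability $q<p$ if they do not. The task is to find the clusters from the graph.

Cole~\cite{Cole} solved this problem in polynomial time for clusters of size $\Omega(\sqrt n)$ whose sizes fall into well-separated groups. Later work removed the separation at the cost of logarithmic factors in the size~\cite{MPZ,ZC}. When the clusters have size $n^{1/2+o(1)}$, all of these algorithms take time at least $n^{2-o(1)}$, because they read that many entries of the adjacency matrix.

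In this paper we give an algorithm that works throughout the range of Cole's theorem, with no separation assumption, and whose expected running time drops to $O(n^{1.63})$ once the clusters have size $\Omega(\sqrt{n\log n})$. For clusters of size at least $n^{0.56}$ its running time is optimal up to a constant factor.

\subsection{Outline}

Section~\ref{sec:problem} states the problem, Section~\ref{sec:earlier} reviews earlier results, and Section~\ref{sec:setting} gives our assumptions. Section~\ref{sec:algorithm} presents the algorithm and the main theorem. Sections~\ref{sec:seeds} and~\ref{sec:recurse} analyze the sublinear-time procedure, and Section~\ref{sec:filter} treats clusters of size close to $\sqrt n$. Section~\ref{sec:check} shows how to check a proposed partition and completes the proof of the main theorem. The lower bound is proved in Section~\ref{sec:lower}.

\section{The planted partition problem}\label{sec:problem}

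\begin{defn}[Planted partition model]
Fix constants $0\le q<p\le1$ and a partition $\CC=\{C_1,\ldots,C_k\}$ of $[n]$. A graph $\hat G\sim\mathcal G(n,\CC,p,q)$ has a symmetric adjacency matrix $\hat A=(\hat a_{uv})$ with zero diagonal and independent Bernoulli entries above the diagonal. The mean of $\hat a_{uv}$ is $p$ when $u,v$ lie in one cluster and $q$ otherwise.
\end{defn}

\begin{prob}[Planted partition]
Given $p$, $q$ and access to the entries of $\hat A$, output $\CC$.
\end{prob}

Reading an entry, drawing a random number and performing an arithmetic operation each take unit time. Probabilities and expectations refer to both the graph and the random choices of the algorithm. Throughout, $\delta:=p-q$.

\section{The supercluster case and later work}\label{sec:earlier}

Our starting point is the following theorem, which extends a result for equal sizes by Cole, Friedland and Reyzin~\cite{CFR}.

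\begin{thm}[Cole~\cite{Cole}]\label{thm:cole}
Let $\epsilon\le0.01$, $\epsilon<\delta/20$ and $c\ge14/(\delta\epsilon)$. Suppose that all clusters have size at least $c\sqrt n$ and can be grouped into ``superclusters'' so that sizes within a group differ by a factor of at most $1+\epsilon$, and sizes in different groups differ by at least $c\sqrt n$. Given $p$, $q$ and the number of clusters in each group, iterated projection finds $\CC$ in polynomial time with probability $1-2^{-\Omega(\sqrt n)}$.
\end{thm}

The constants are those used in the proof in~\cite{Cole}. Ailon, Chen and Xu~\cite{ACX} also needed a gap in the sizes, but allowed small clusters. Mukherjee, Peng and Zhang~\cite{MPZ} removed the gap for clusters of size $\Omega(\sqrt n\log n/\delta)$, and Zurek and Chen~\cite{ZC} did so for size $\Omega(\sqrt{n\log n}/\delta)$.

Algorithms that read only part of $\hat A$ have been studied for $p=1-q$ under the name \emph{clustering with a faulty oracle}. We quote the bounds for constant $\delta$.
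\begin{itemize}
\item Mazumdar and Saha~\cite{MS} count common neighbors in a random induced subgraph. Their running time is $O(nk\log n+k(k^2\log n)^\omega)$, where $\omega$ is the exponent of matrix multiplication. They also show that $\Omega(nk)$ entries are needed for balanced partitions.
\item Peng and Zhang~\cite{PZ} read $O(nk\log n+k^4\log^2n)$ entries for balanced partitions, and suggest that the term $k^4$ may be necessary in polynomial time.
\item Xia and Huang~\cite{XH} read $O(n(k+\log n)+k^8\log^3n)$ entries, and prove a lower bound of $\Omega(n\log n)$.
\item Sharpening a bound of~\cite{MPZ}, Zurek and Chen~\cite{ZC} find all clusters of size at least $s$ from $O((n^2/s)\log n+(n/s)^4\log^2n)$ entries.
\end{itemize}
None of these bounds is $O(n^{2-\Omega(1)})$ for clusters of size $n^{1/2+o(1)}$. For equal sizes, all exceed $nk$ by a polynomial factor once $k\ge n^{1/3+\Omega(1)}$.

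For a single planted clique of size $s$, Mardia, Asi and Chandrasekher~\cite{MAC} obtained time $\tilde O(n^{3/2})$ when $s=\Omega(\sqrt{n\log n})$, and time $\tilde O(n^2e^{-s^2/24n})$ for smaller $s=\omega(\sqrt{n\log\log n})$. Their algorithms select vertices by degree. In a partition with equal sizes all expected degrees are the same, and there may be nearly $\sqrt n$ clusters to find.

\section{A more general setting}\label{sec:setting}

Let $s_i:=|C_i|$ and $s:=\min_is_i$. Unless stated otherwise, our only assumption on $\CC$ is
\begin{equation}\label{eq:size}
s\ge s_0:=\max\left\{\frac{200}{\delta^2},\frac{1000}{\delta}\right\}\sqrt n .
\end{equation}
This follows from the hypotheses of Theorem~\ref{thm:cole}. The cost of recovery will depend on
\[\lambda:=\frac{\delta^4s^2}{n}\qquad\text{and}\qquad\Phi:=\sum_{i,j=1}^k\min\{s_i,s_j\}.\]
Note that $k\le\sqrt n$ and $k^2s\le\Phi\le nk$.

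\subsection{Notation and definitions}

Logarithms are natural unless marked. The constants in $O(\cdot)$ and $\Omega(\cdot)$ are from now on absolute, and $n$ is sufficiently large in terms of $p$ and $q$.
\begin{itemize}
\item $C(v)$ -- the cluster containing $v$. A set is \emph{pure} if it lies in one cluster.
\item $d(v,T):=|T|^{-1}\sum_{u\in T}\hat a_{uv}$, and $d(S,T)$ is its average over $v\in S$.
\item $\hat B=(\hat b_{uv}):=\hat A+pI-qJ$, as in~\cite{Cole}, where $J$ is the all-ones matrix.
\item $B:=\E\hat B$. Its $(u,v)$ entry is $\delta$ if $C(u)=C(v)$ and $0$ otherwise.
\item $M[W]$ -- the principal submatrix of $M$ on $W$.
\item $\|\cdot\|$ -- the Euclidean or spectral norm. For a random variable, $\|X\|_r:=(\E|X|^r)^{1/r}$.
\item A probability is \emph{negligible} if it is $n^{-\omega(1)}$.
\end{itemize}

We use three standard bounds on a sum $X$ of independent variables.
\begin{itemize}
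\item (Hoeffding) If the terms lie in intervals of lengths $c_i$, each tail of $X-\E X$ beyond $t$ has probability at most $\exp(-2t^2/\sum c_i^2)$.
\item (Bernstein) If the terms are centered, bounded by $M$ and have total variance at most $V$, then $\Pr[|X|>\sqrt{2Vz}+Mz]\le2e^{-z}$.
\item (Chernoff) If the terms are indicators, $\E X\le\mu$ and $0<\epsilon\le1$, then $\Pr[|X-\E X|\ge\epsilon\mu]\le2e^{-\epsilon^2\mu/3}$.
\end{itemize}
We also need the following two facts. The second is standard, and is proved in Appendix~\ref{app:norm}.

\begin{lemma}[Le Gall~{\cite[Table 1]{LG}}]\label{lem:mm}
An $r\times r^2$ matrix can be multiplied by an $r^2\times r$ matrix in $O(r^{3.257})$ arithmetic operations.
\end{lemma}

\begin{lemma}\label{lem:norm}
For each fixed $W\subseteq[n]$, we have $\|\hat B[W]-B[W]\|\le4\sqrt{|W|}$ with probability at least $1-e^{-|W|}$.
\end{lemma}

Let $\mathcal E$ be the event that $\|\hat B-B\|\le4\sqrt n$ and that every $d(v,C_i)$ is within $\delta/100$ of $p$ if $v\in C_i$, and of $q$ if $v\notin C_i$. By Lemma~\ref{lem:norm} and Hoeffding's bound,
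\begin{equation}\label{eq:E}
\Pr[\mathcal E]\ge1-e^{-\Omega(\delta^2s)}.
\end{equation}

\section{The algorithm}\label{sec:algorithm}

Consider first $k$ clusters of equal size. The algorithms of~\cite{MS,PZ,ZC} cluster a random induced subgraph, which needs about $k^2$ vertices and hence $k^4$ entries. A thin rectangle of $\hat B$ is enough. The inner product of two rows over about $k^2\log n$ columns shows whether they belong to one cluster, and about $k\log n$ rows include members of every cluster. One rectangular matrix product gives all these inner products. (For the use of matrix multiplication to find correlated vectors, see~\cite{Val,MS}.) This yields a small pure set, or \emph{seed}, in each cluster, and the other vertices can be tested against the seeds.

Three further steps are needed. To lose no logarithmic factor, we grow the seeds by doubling, with a test whose number of columns falls quadratically in the seed size. To handle unequal sizes, we work from large clusters to small ones and delete vertices as they are classified. These two steps give Algorithm~\ref{alg:fast}. Finally, below size $\sqrt{n\log n}$ the inner products are unreliable. Algorithm~\ref{alg:filter} then uses them only to create an eigenvalue gap, which takes the place of the gap assumed in Theorem~\ref{thm:cole}.

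\begin{algorithm}[H]
\caption{Sublinear recovery}\label{alg:main}
Given $p$, $q$ and an error bound $\eta$:
\begin{enumerate}
\item Run Algorithm~\ref{alg:fast}. If it returns a partition of $[n]$ that Algorithm~\ref{alg:check} accepts, output it and stop.
\item Run Algorithm~\ref{alg:filter} with $\tau=s_0$ in sparse mode. If it returns a partition of $[n]$ that Algorithm~\ref{alg:check} accepts, output it and stop.
\item Run Algorithm~\ref{alg:filter} with $\tau=s_0$ in dense mode, and output the result.
\end{enumerate}
\end{algorithm}

Our main result is as follows.

\begin{thm}\label{thm:main}
There is an absolute constant $\kappa$ such that the following holds whenever $\CC$ satisfies~\eqref{eq:size} and $e^{-\delta^2s/\kappa}\le\eta\le1/n$.
\begin{enumerate}[a)]
\item Algorithm~\ref{alg:main} always halts in polynomial time, and outputs $\CC$ with probability at least $1-\eta$.
\item If $\lambda\ge\kappa\log n$, its expected running time is
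\[O\left(\frac{\Phi+n\log(1/\eta)}{\delta^2}+k^{3.26}\right).\]
\item For every $\lambda$, the expected number of entries it reads is
\[O\left(\frac{\Phi+n\log(1/\eta)}{\delta^2}+n^2e^{-\lambda/\kappa}\right).\]
\end{enumerate}
\end{thm}

The choice $\eta=e^{-\sqrt n/\kappa}$ is always allowed. With it, part a) gives the guarantee of Theorem~\ref{thm:cole} without superclusters, part b) gives time $O(n^{1.63})$, and part c) gives $o(n^2)$ entries as soon as $s/\sqrt n\to\infty$. The first term in b) and c) cannot be improved for any list of sizes.

\begin{thm}\label{thm:lower}
Let $0<q<p<1$ and $\nu:=\min\{p(1-p),q(1-q)\}$. Fix $k\ge2$ sizes with sum $n$ and minimum $s\ge2$, and let $\eta\le1/10$. Suppose that an algorithm errs with probability at most $\eta$ on every partition whose clusters have size at least $s$. Then, on a uniformly random partition with the given sizes, it reads $\Omega(\nu\delta^{-2}(\Phi+n\log(1/\eta)))$ entries in expectation.
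\end{thm}

Since $\Phi\ge k^2s$, the running time in b) is optimal up to a factor $O(1/\nu)$ whenever $s\ge k^{1.26}$. In particular it is optimal for all $s\ge n^{0.56}$. We do not know whether the term $k^{3.26}$ can be removed. For $\lambda<\kappa\log n$ we claim a sublinear bound only on the number of entries, and not on the time. Unlike~\cite{MPZ,ZC}, we treat only constant $p$ and $q$, and our size thresholds scale as $\delta^{-2}$, as in~\cite{Cole}, where theirs scale as $\delta^{-1}$.

\section{Constructing seeds}\label{sec:seeds}

\subsection{Testing a vertex against a small seed}

Let $S$, $D$ and $\{w\}$ be disjoint, with $|S|=t$. For $v\in D$ put
\[x_S(v):=\sum_{u\in S}\hat b_{uv}+\delta\sum_{\{u,u'\}\subseteq S}\hat b_{uv}\hat b_{u'v},\qquad\beta_t:=t+\delta^2\binom t2,\]
where the second sum is over pairs of distinct vertices. We have $|x_S(v)|\le t^2$ and $\max\{t,\delta^2t^2/2\}\le\beta_t\le t^2$. Say that $w$ \emph{matches $S$ on $D$} if
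\[\sum_{v\in D}x_S(v)\hat b_{wv}\ge20\,\theta,\qquad\text{where }\theta:=\sqrt{(\|x_S\|^2+\beta_t|D|)\log n}.\]

\begin{lemma}\label{lem:match}
Fix $S$, $D$ and $w$, with $S$ contained in a cluster $C$ and $|D|\ge t^8\log^2n$. Let $a:=|C\cap D|$.
\begin{enumerate}[a)]
\item If $w\notin C$, then $w$ matches with probability at most $n^{-50}$.
\item If $w\in C$, $a\ge t^4\log^2n$ and $\delta^4\beta_ta^2\ge2\cdot10^4|D|\log n$, then $w$ matches with probability at least $1-n^{-50}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $x=x_S$ and $\beta=\beta_t$. The variables $x(v)$ are independent. For $v\in C$ we have $\E x(v)=\delta\beta$. For $v\notin C$ the monomials in $x(v)$ are centered and uncorrelated, so $\E x(v)=0$ and $\E x(v)^2\le\beta$. The test statistic equals
\[Z+\delta\sum_{v\in C(w)\cap D}x(v),\qquad Z:=\sum_{v\in D}x(v)(\hat b_{wv}-\E\hat b_{wv}).\]
Conditionally on $x$, Hoeffding's bound gives $|Z|\le6\theta$ except with probability $2n^{-72}$.

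If $w\notin C$, Bernstein's bound shows that, except with probability $2n^{-60}$,
\[\sum_{v\in C(w)\cap D}x(v)\le\sqrt{120\beta|D|\log n}+60t^2\log n\le12\theta.\]
The statistic is then at most $18\theta$, which proves a).

For b), Hoeffding's bound shows that the inequalities
\[\sum_{v\in C\cap D}x(v)\ge\frac{\delta\beta a}2,\qquad\sum_{v\in D\setminus C}x(v)^2\le2\beta|D|\]
fail with probabilities at most $e^{-\delta^2a/8t^4}$ and $e^{-2|D|/t^8}$. Both are negligible. When the inequalities hold, $\theta^2\le(3\beta|D|+t^4a)\log n$, so
\[(52\theta)^2\le8112\,\beta|D|\log n+2704\,t^4a\log n\le\delta^4\beta^2a^2.\]
Here each of the two terms is at most half of the right side, by the hypotheses on $a$. The statistic is therefore at least $\delta^2\beta a/2-6\theta\ge20\theta$.
\end{proof}

\subsection{Doubling the seeds}

Let $L=2^m$ be the power of two in $[\log^4n,2\log^4n)$, and let $\alpha:=10^4$. The next procedure looks for seeds of size $L$ in clusters of size at least $\sigma$. As in the iterative clique algorithm of~\cite{DGP}, each level uses a fresh sample.

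\begin{algorithm}[H]
\caption{Seed doubling}\label{alg:seeds}
Given $\sigma\ge n^{0.4}$ and $U\subseteq[n]$ with $N:=|U|\ge\sigma/2$:
\begin{enumerate}
\item Let $\rho:=\min\{1/4,L^{12}N/\sigma^2\}$. Independently put each vertex of $U$ in at most one of the sets $R_0,\ldots,R_m,D_0,\ldots,D_{m-1}$. The probability is $\alpha2^\ell/\sigma$ for $R_\ell$ and $\rho/\beta_{2^\ell}$ for $D_\ell$.
\item The seeds of level $0$ are the singletons in $R_0$.
\item For $\ell=0,\ldots,m-1$ and each seed $S$ of level $\ell$, find the vertices of $R_{\ell+1}$ that match $S$ on $D_\ell$. If there are at least $2^{\ell+1}$, the first $2^{\ell+1}$ of them form a seed of level $\ell+1$.
\item Return the seeds of level $m$.
\end{enumerate}
\end{algorithm}

The probabilities in Step 1 sum to at most $1/2+o(1)$. Each level has at most $|R_0|$ seeds.

\begin{lemma}\label{lem:seeds}
Assume $\lambda\ge3\cdot10^6\log n$. Fix $U$ and $\sigma$, and let $K:=N/\sigma$.
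\begin{enumerate}[a)]
\item With probability at least $1-n^{-40}$, every returned seed is pure.
\item If a cluster $C$ has $|C|\ge\sigma$ and $|C\cap U|\ge|C|/2$, then some returned seed lies in $C$ with probability at least $1-2^{-201}$.
\item In expectation, the algorithm reads $O(\delta^{-2}NK)$ entries and takes time $O(\delta^{-2}NK+K^{3.257}L^{O(1)})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Level $\ell$ reads only pairs joining $R_\ell\cup R_{\ell+1}$ to $D_\ell$. Its seeds are determined by Step 1 and by pairs read at lower levels. After conditioning on these, we may apply Lemma~\ref{lem:match} to each pure seed of level $\ell$. There are at most $n^3$ tests in all.

We have $\E|D_\ell|\ge\rho N/L^2\ge L^{10}/4$. So, up to a negligible probability, every $|D_\ell|$ is within a factor $2$ of its mean, and exceeds $L^8\log^2n$. Part a) follows from Lemma~\ref{lem:match}a) by induction on $\ell$.

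For b), let $a=|C\cap D_\ell|$. Its mean is at least $\rho|C|/(2\beta_{2^\ell})\ge L^{10}/4$. Up to a negligible probability $a$ is at least half of its mean, and then
\[\frac{\delta^4\beta_{2^\ell}a^2}{|D_\ell|}\ge\frac{\delta^4\rho|C|^2}{32N}\ge\min\left\{\frac\lambda{128},\frac{\delta^4L^{12}}{32}\right\}\ge2\cdot10^4\log n.\]
Thus, except with probability $n^{-40}$, each level-$\ell$ seed inside $C$ is matched by exactly the vertices of $C\cap R_{\ell+1}$, for all $\ell$. It remains to have $|C\cap R_\ell|\ge2^\ell$ for all $\ell$. The mean of $|C\cap R_\ell|$ is at least $\alpha2^{\ell-1}$, so this fails with probability at most $\sum_\ell2e^{-\alpha2^\ell/24}<2^{-202}$.

For c), the expected number of entries read is at most
\[\sum_{\ell<m}N^2\cdot\frac{3\alpha2^\ell}{\sigma}\cdot\frac{\rho}{\beta_{2^\ell}}\le3\alpha NK\sum_{\ell\ge0}\frac{2}{\delta^22^\ell}=O(\delta^{-2}NK).\]
The convergence of this series is the purpose of the quadratic term in $x_S$. Step 1 takes $O(1)$ expected time per vertex, and $N\le2NK$. Up to a negligible probability, $|R_\ell|\le KL^2$ and $|D_\ell|\le2K^2L^{12}$ for all $\ell$. The vectors $x_S$ and their norms then take time $K^3L^{O(1)}$ to compute. The statistics of level $\ell$ are the entries of the product of the matrices $(x_S(v))_{S,v}$ and $(\hat b_{vw})_{v,w}$, and Lemma~\ref{lem:mm} applies with $r=\lceil2KL^6\rceil$. In the remaining, negligible, case the time is $O(n^4)$.
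\end{proof}

\section{The ``delete and recurse'' step}\label{sec:recurse}

\subsection{Testing a vertex against a large seed}

Most tests compare a vertex with the wrong seed, so rejection has to be cheap. We use a sequential test in the style of Wald~\cite{Wald}. Xia and Huang~\cite{XH} obtain a similar saving with bandit algorithms.

Let $h:=\lceil200\delta^{-2}\log n\rceil$. To \emph{test} $v$ against vertices $u_1,\ldots,u_h$, compute the sums $Z_j:=\sum_{i\le j}(\hat a_{vu_i}-\frac{p+q}2)$ in order. Reject as soon as $Z_j<-40/\delta$, and accept if this never happens.

\begin{lemma}\label{lem:test}
Let $v,u_1,\ldots,u_h$ be fixed and distinct, with all $u_i$ in a cluster $C$. If $v\in C$, the test accepts with probability at least $1-2^{-201}$. If $v\notin C$, it accepts with probability at most $n^{-50}$ and takes expected time $O(\delta^{-2})$.
\end{lemma}

\begin{proof}
Each increment $X$ lies in an interval of length $1$, so $\E e^{zX}\le e^{z\E X+z^2/8}$ for all real $z$. If $v\in C$, then $\E X=\delta/2$ and $e^{-4\delta Z_j}$ is a supermartingale. By the maximal inequality the test rejects with probability at most $e^{-160}<2^{-201}$. If $v\notin C$, then $\E X=-\delta/2$, and $z=2\delta$ gives $\Pr[Z_j\ge-40/\delta]\le\min\{1,e^{80-j\delta^2/2}\}$. Take $j=h$ for the probability, and sum over $j$ for the time.
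\end{proof}

\subsection{Recovering all clusters}

A single round may miss clusters, and may miss vertices of the clusters it finds. We leave these for later rounds. Since $h\log_2n\le L$, each seed contains a separate \emph{block} of $h$ vertices for every round.

\begin{algorithm}[H]
\caption{Iterated seeding}\label{alg:fast}
Start with $U=[n]$, $H=\emptyset$ and no kept seeds. For each power of two $\sigma\in[n^{0.4},n]$, in decreasing order, perform Steps 1--3. Then perform Step 4.
\begin{enumerate}
\item If $|U|\ge\sigma/2$, run Algorithm~\ref{alg:seeds} and move $R_0\cup\cdots\cup R_m\cup D_{m-1}$ from $U$ to $H$.
\item Consider the returned seeds $S$ in turn. Keep $S$, and set $T_S:=\emptyset$, unless some kept seed $S'$ meets $S$ or has $d(S,S')\ge\frac{p+q}2$.
\item Test each $v\in U$ against this round's block of each kept seed. At the first seed $S$ that accepts, move $v$ from $U$ to $T_S$.
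\item If $U\ne\emptyset$, fail. Otherwise sort the nonempty sets $T_S$ by decreasing size. For each $v\in H$, estimate the values $d(v,T_S)$ in this order, each from $h$ independent uniform samples of $T_S$. Assign $v$ to the first set whose estimate is at least $\frac{p+q}2$, and fail if there is none. Return the sets $T_S$, each joined with the vertices assigned to it.
\end{enumerate}
\end{algorithm}

Every pair read in Steps 1--3 has an endpoint in some $R_\ell$, and these sets leave $U$. Hence no pair inside $U$ has been read when a round begins. The pairs read in Step 3 are also new. Indeed, kept seeds are disjoint, each block is used in one round, and Algorithm~\ref{alg:seeds} reads $R_m$ only against $D_{m-1}$, which leaves $U$. So Lemmas~\ref{lem:seeds} and~\ref{lem:test} apply conditionally on the past.

Call each of the following a \emph{fault}:
\begin{enumerate}[(i)]
\item an impure seed is returned;
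\item in Step 2, the density between two disjoint pure seeds is on the wrong side of $\frac{p+q}2$;
\item a pure seed accepts a vertex of another cluster;
\item more than $|C|/L$ vertices of some cluster $C$ have entered $H$.
\end{enumerate}
Until a fault occurs, each cluster in which a seed has been considered in Step 2 has exactly one kept seed $S$, and $T_S$ lies in that cluster.

Let $I_\sigma(v)$ indicate that round $\sigma$ begins with $v\in U$ and no earlier fault. For the largest power of two $\sigma<n^{0.4}$, define $I_\sigma(v)$ in the same way at the start of Step 4.

\begin{lemma}\label{lem:decay}
Assume $\lambda\ge3\cdot10^6\log n$. A fault occurs with probability at most $n^{-30}$, and for all $v$ and $\sigma$,
\[\E I_\sigma(v)\le\min\left\{1,\left(2\sigma/|C(v)|\right)^{200}\right\}.\]
\end{lemma}

\begin{proof}
Lemmas~\ref{lem:seeds}a) and~\ref{lem:test} bound faults (i) and (iii). A union bound over all pairs of disjoint pure $L$-sets bounds (ii) by $n^{2L}e^{-\delta^2L^2/2}$, which is negligible. In one round, vertices enter $H$ independently, each with probability at most
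\[\frac{2\alpha L}{n^{0.4}}+\frac{2}{\delta^2L^2}\le\frac1{2L\log_2n}.\]
By Chernoff's bound, the probability that more than $|C|/(L\log_2n)$ vertices of $C$ do so is negligible. This bounds (iv).

Now let $C=C(v)$, and suppose that $I_{\sigma'}(v)=1$ for a round $\sigma'\le|C|$. If $C$ has no kept seed, it has lost vertices only to $H$, so $|C\cap U|\ge|C|/2$. Algorithm~\ref{alg:seeds} is then run, and it returns a seed in $C$ except with probability $2^{-201}$. Once $C$ has a kept seed, $v$ stays in $U$ only if that seed rejects it, which has probability at most $2^{-201}$. So $I_{\sigma'/2}(v)=1$ with conditional probability at most $2^{-200}$. There are at least $\log_2(|C|/2\sigma)$ rounds $\sigma'$ with $\sigma<\sigma'\le|C|$, and the bound follows.
\end{proof}

\begin{lemma}\label{lem:fast}
Algorithm~\ref{alg:fast} always takes time $O(n^4)$, and for every partition it reads at most $n^{1.7}$ distinct entries in expectation. If $\lambda\ge3\cdot10^6\log n$, it returns $\CC$ with probability at least $1-n^{-17}$. In that case it reads $O(\delta^{-2}(\Phi+n\log n))$ entries and takes time $O(\delta^{-2}(\Phi+n\log n)+k^{3.26})$, both in expectation.
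\end{lemma}

\begin{proof}
The worst-case bound holds because every matrix has dimensions at most $n$ and there are $O(\log n)$ rounds. The expected number of vertices ever placed in a set $R_\ell$ is at most $4\alpha Ln^{0.6}$. Steps 1--3 read at most $n$ entries per such vertex, and Step 4 reads at most $nh$ per kept seed. This gives the bound $n^{1.7}$.

Now assume $\lambda\ge3\cdot10^6\log n$. By the worst-case bound, events of probability $O(n^{-17})$ contribute $o(1)$ to the expected cost. In particular we need only count work done before the first fault.

Let $N_\sigma:=\sum_vI_\sigma(v)$. Lemma~\ref{lem:decay} and Minkowski's inequality give
\[\|N_\sigma\|_2\le\|N_\sigma\|_4\le\sum_is_i\min\{1,(2\sigma/s_i)^2\}.\]
For $M>0$, the sum of $\sigma^{-1}\min\{1,(2\sigma/M)^2\}$ over powers of two $\sigma$ is at most $8/M$. Taking $M=\max\{s_i,s_j\}$ and $M=s_i$ in turn, we get
\begin{equation}\label{eq:moments}
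\sum_\sigma\frac{\|N_\sigma\|_2^2}\sigma\le\sum_{i,j}\frac{8s_is_j}{\max\{s_i,s_j\}}=8\Phi,\qquad\sum_\sigma\frac{\|N_\sigma\|_4}\sigma\le8k.
\end{equation}

\emph{Step 1.} By Lemma~\ref{lem:seeds}c) and~\eqref{eq:moments}, this step reads $O(\delta^{-2}\Phi)$ entries in expectation. The additional expected time is $(8k)^{3.257}L^{O(1)}=O(k^{3.26}+n)$, as one sees by treating $k\ge n^{1/4}$ and $k<n^{1/4}$ separately.

\emph{Step 2.} Let $M_\sigma:=|R_0|$ if round $\sigma$ begins without a fault and runs Algorithm~\ref{alg:seeds}, and $M_\sigma:=0$ otherwise. In the first case $M_\sigma$ is conditionally binomial with mean $\alpha N_\sigma/\sigma\ge1$. Hence $\|M_\sigma\|_2\le2\alpha\|N_\sigma\|_2/\sigma$. By~\eqref{eq:moments}, $O(k)$ seeds are returned in expectation. Each is compared with at most $k$ kept seeds, for a total cost of $O(k^2L^2)=O(\Phi)$.

\emph{Step 3.} Put $a_\sigma:=\|N_\sigma\|_2/\sqrt\sigma$. By the Cauchy--Schwarz inequality, the expected number of tests is at most
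\[\sum_{\sigma\le\sigma'}\E[N_\sigma M_{\sigma'}]\le2\alpha\sum_{\sigma\le\sigma'}a_\sigma a_{\sigma'}\sqrt{\sigma/\sigma'}=O\Big(\sum_\sigma a_\sigma^2\Big)=O(\Phi).\]
A test against the seed of another cluster has conditional expected cost $O(\delta^{-2})$. Each vertex is tested against the seed of its own cluster at most twice in expectation, at cost $O(h)$ each time. The total is $O(\delta^{-2}(\Phi+n\log n))$.

\emph{Step 4.} By Lemma~\ref{lem:decay} and $s\ge\sqrt n$, this step begins with no fault and $U=\emptyset$, except with probability $n^{-30}+n(2n^{-0.1})^{200}\le n^{-18}$. The sets $T_S$ are then the sets $C_i\setminus H$, and $|d(v,C_i\setminus H)-d(v,C_i)|\le1/L$. Each estimate is accurate to within $\delta/4$ except with probability $2n^{-25}$. If all are accurate and $\mathcal E$ holds, every vertex of $H$ is assigned correctly. Moreover, a vertex of $C_j\cap H$ is compared only with clusters of size at least $s_j/2$. The number of samples is thus at most
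\[h\sum_j\frac{s_j}L\,|\{i:s_i\ge s_j/2\}|\le\frac{2h\Phi}L\le\Phi.\qedhere\]
\end{proof}

\section{Clusters of size close to $\sqrt n$}\label{sec:filter}

When $\lambda$ is bounded, the inner product of two rows misclassifies them with constant probability. Even so, among the vertices whose rows correlate with that of a \emph{pivot} $u$, the cluster $C(u)$ is much larger than any other. One eigenvector then locates it. The plan of subsampling and filtering follows~\cite{MAC}, with correlation to a pivot in place of degree. The eigenvector is rounded as in~\cite{AKS}, and the cluster is completed in two stages as in~\cite{MPZ}.

In this section we do not assume~\eqref{eq:size}, so clusters may be arbitrarily small. Let $\alpha'$ be a sufficiently large absolute constant.

\begin{algorithm}[H]
\caption{Filtered projection}\label{alg:filter}
Given $\tau\in[s_0,n]$ and a mode, start with $U=[n]$. For $\sigma=2^j\tau\le n$ with $j\ge0$, in decreasing order and while $U\ne\emptyset$:
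\begin{enumerate}
\item Let $\gamma:=\exp(-\delta^4\sigma^2/512n)$. Let $f:=\max\{\gamma,\alpha'\log n/(\delta^2\sigma)\}$ in sparse mode and $f:=1/4$ in dense mode. Put $F:=f\sigma$ and $t:=\lceil F/4\rceil$. Independently put each vertex of $U$ in at most one of $D,X,P,R$, with probabilities $\frac14,\frac14,f,f$.
\item For $u\in P$ let $W_u:=\{w\in R:\sum_{v\in D}\hat b_{uv}\hat b_{wv}\ge\delta^2\sigma/16\}$. Drop $u$ unless $F/2\le|W_u|\le4\gamma fn+5F$.
\item Let $y$ be a unit eigenvector for the largest eigenvalue of $\hat B[W_u]$. Let $S_u$ consist of the $t$ vertices $w$ with largest $|y_w|$.
\item Let $T_u:=\{v\in X:d(v,S_u)\ge q+\delta/2\}$. Drop $u$ unless $|T_u|\ge\sigma/8$ and some $v\in X$ has $d(v,S_u)\ge q+0.8\delta$.
\item For each distinct set $T$ among the remaining $T_u$, let $T'$ be its first $t$ vertices. Output $T\cup\{v\in U\setminus X:d(v,T')\ge q+\delta/2\}$ if this set has at least $\sigma$ vertices. Afterwards delete all output sets from $U$.
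\end{enumerate}
\end{algorithm}

Since $\sigma\ge s_0$, both modes have $\gamma\le1/100$, $\gamma\le f\le1/4$ and $t\le\sigma/8$. In the next two lemmas $\sigma$ is fixed and $U$ is the union of all clusters of size less than $2\sigma$. We call an event \emph{likely} if it fails with probability $O(n^2)e^{-\Omega(\delta^2F)}$.

\subsection{Constructing an approximate seed}

\begin{lemma}\label{lem:approx}
Let $C$ be a cluster with $\sigma\le|C|<2\sigma$. It is likely that some $u\in P$ survives Step 2 and has $|S_u\cap C|\ge0.9t$.
\end{lemma}

\begin{proof}
By Chernoff's bound it is likely that $C\cap P\ne\emptyset$, $|C\cap D|\ge\sigma/5$, $|C\cap R|\ge0.9F$, $|R|\le2fn$, and $|C'\cap R|\le3F$ for all clusters $C'$. Condition on such an outcome of Step 1, and fix $u\in C\cap P$. By Hoeffding's bound it is likely that
\[\sum_{v\in C\cap D}\hat b_{uv}\ge\frac{\delta\sigma}8,\qquad\sum_{v\in C'\cap D}\hat b_{uv}\le\frac{\delta\sigma}{32}\quad\text{for all }C'\ne C.\]
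Condition also on the pairs joining $u$ to $D$. The sums in Step 2 are now independent for different $w$. Their means are at least $\delta^2\sigma/8$ for $w\in C$ and at most $\delta^2\sigma/32$ otherwise. Each falls on the wrong side of the threshold with probability at most $\exp(-2(\delta^2\sigma/32)^2/n)=\gamma$. So, writing $W=W_u$ and $a=|W\cap C|$, it is likely that
\[F/2\le a\le3F,\qquad|W\setminus C|\le4\gamma fn+2F,\qquad|W\cap C'|\le F/8\quad(C'\ne C).\]
In particular $u$ survives Step 2.

The set $W$ does not depend on the pairs inside $R$. By Lemma~\ref{lem:norm} it is therefore likely that $\Delta:=\hat B[W]-B[W]$ satisfies
\[\frac{\|\Delta\|^2}{\delta^2F^2}\le\frac{16(4\gamma fn+5F)}{\delta^2F^2}=\frac\gamma f\cdot\frac{64n}{\delta^2\sigma^2}+\frac{80}{\delta^2F}\le10^{-4}.\]
The unit vector $z:=\1_{W\cap C}/\sqrt a$ is an eigenvector of $B[W]$ with eigenvalue $\delta a\ge\delta F/2$. All other eigenvalues of $B[W]$ are at most $\delta F/8$. The largest eigenvalue $\xi$ of $\hat B[W]$ is at least $0.49\,\delta F$, and $(\xi I-B[W])y=\Delta y$. Hence the component of $y$ orthogonal to $z$ has norm at most $0.01/(0.49-0.125)<1/36$. For a suitable sign of $y$ we get $\|y-z\|^2\le2/36^2$.

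Call $w$ \emph{bad} if $|y_w-z_w|\ge1/(2\sqrt a)$. There are at most $8a/36^2\le F/54$ bad vertices. At least $a-F/54\ge t$ vertices have $|y_w|>1/(2\sqrt a)$, so all vertices of $S_u$ do. Thus every vertex of $S_u\setminus C$ is bad, and $F/54<t/10$.
\end{proof}

The slack in the last inequality allows an error of $10^{-3}$ in $y$, so an approximate eigenvector suffices.

\subsection{Recovering the clusters exactly}

\begin{lemma}\label{lem:exact}
Except with probability $O(n^3)e^{-\Omega(\delta^2F)}$, the round outputs exactly the clusters with size in $[\sigma,2\sigma)$, has $|P|,|R|\le2fn$, and reads $O(fn^2)$ distinct entries.
\end{lemma}

\begin{proof}
It is likely that $|P|,|R|\le2fn$ and that every cluster in $U$ of size at least $\sigma$ has at least $\sigma/5$ vertices in $X$. The sets $S_u$ do not depend on pairs that meet $X$. So it is also likely that, for all $u$ surviving Step 2 and all $v\in X$,
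\[\left|d(v,S_u)-q-\delta\,\frac{|S_u\cap C(v)|}t\right|\le\frac\delta{20}.\]
If $u$ survives Step 4, then some cluster $C'$ contains at least $3/4$ of $S_u$, and therefore $T_u=C'\cap X$. Conversely, for each cluster $C\subseteq U$ of size at least $\sigma$, the pivot given by Lemma~\ref{lem:approx} survives Step 4 and has $T_u=C\cap X$.

For each cluster $C'$ with $|C'\cap X|\ge t$, the first $t$ vertices of $C'\cap X$ are determined by Step 1 and do not depend on the graph. By Hoeffding's bound it is likely that every $v\in U\setminus X$ has density on the correct side of $q+\delta/2$ into every such set. Step 5 then extends each $T=C'\cap X$ to $C'$, and outputs it exactly when $|C'|\ge\sigma$.

Steps 2--4 read only pairs that meet $P\cup R$. Step 5 treats at most $8n/\sigma$ sets and reads at most $nt$ entries for each. The total is $O(fn^2)$.
\end{proof}

We obtain a sublinear-time guarantee that also allows arbitrarily many small clusters.

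\begin{thm}\label{thm:large}
Let $\CC$ be any partition, let $s_0\le\tau\le n$, and put $\tau':=\max\{\tau,s/2\}$. In sparse mode, with probability at least $1-n^{-20}$, Algorithm~\ref{alg:filter} outputs exactly the clusters of size at least $\tau$, reads
\[O\left(\frac{n^2\log n}{\delta^2\tau'}+n^2\exp\left(-\frac{\delta^4\tau'^2}{512n}\right)\right)\]
entries, and, if $\delta^4\tau'^2\ge512n\log n$, takes time $O(n^{1.63})$. In dense mode it outputs these clusters with probability $1-e^{-\Omega(\delta^2\tau')}$. In both modes it always takes time $O(n^5)$.
\end{thm}

\begin{proof}
Let $U_\sigma$ be the union of the clusters of size less than $2\sigma$. These sets are not random, and $U_\sigma\ne\emptyset$ implies $\sigma\ge\tau'$. Apply Lemma~\ref{lem:exact} to each nonempty $U_\sigma$ and take a union bound; this is the ``preprocessing'' of the randomness used in~\cite{CFR,Cole}. By induction, round $\sigma$ begins with $U=U_\sigma$ and outputs the right clusters. The probability bounds follow from $\delta^2F\ge\alpha'\log n$ in sparse mode and $F\ge\tau'/4$ in dense mode. Summing $O(fn^2)$ over $\sigma\ge\tau'$ bounds the number of entries.

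If $\delta^4\tau'^2\ge512n\log n$, then $\gamma\le1/n$, so sparse mode has $F=\alpha'\delta^{-2}\log n$ and $|P|,|R|\le\sqrt n\log n$. Step 2 is one matrix product, to which Lemma~\ref{lem:mm} applies with $r=\lceil\sqrt n\log n\rceil$. It takes time $n^{1.6285}\log^{O(1)}n$. The surviving sets $W_u$ have size $O(F)$, so Steps 3--5 take time $n\log^{O(1)}n$ per pivot. The total is $O(n^{1.63})$. In the worst case, each round computes at most $n$ eigenvectors, in time $n^3\log^{O(1)}n$ each.
\end{proof}

\section{Checking a partition}\label{sec:check}

The two sampling procedures have only polynomially small error bounds. To reach the exponentially small error of Theorem~\ref{thm:cole}, we check their output. We again assume~\eqref{eq:size}.

\begin{algorithm}[H]
\caption{Partition check}\label{alg:check}
Given a partition $T_1,\ldots,T_\ell$ of $[n]$ and $\eta\le1/n$:
\begin{enumerate}
\item Reject if some $|T_a|<s_0$.
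\item Estimate $d(v,T_a)$ for all $a$ and all $v\in T_a$, and $d(T_b,T_a)$ for all $a\ne b$. Use $\lceil10^5\delta^{-2}\log(1/\eta)\rceil$ independent uniform samples for each estimate.
\item Accept if all estimates of the first kind are at least $p-0.03\delta$ and all those of the second kind are at most $q+0.03\delta$.
\end{enumerate}
\end{algorithm}

There are at most $n+\ell^2\le2n$ estimates, so the check takes time $O(\delta^{-2}n\log(1/\eta))$. For any graph and any input, Hoeffding's bound shows that all estimates are within $\delta/100$ of their true values, except with probability $4n\eta^{20}\le\eta n^{-10}$.

\begin{lemma}\label{lem:check}
If $\mathcal E$ holds and all estimates are within $\delta/100$, then Algorithm~\ref{alg:check} accepts $\CC$ and no other partition.
\end{lemma}

\begin{proof}
The definition of $\mathcal E$ shows that $\CC$ is accepted. Suppose that $T_1,\ldots,T_\ell$ is accepted. Then
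\begin{equation}\label{eq:accepted}
d(v,T_a)\ge p-0.04\delta\quad(v\in T_a),\qquad d(T_b,T_a)\le q+0.04\delta\quad(a\ne b).
\end{equation}
Put $g_a(v):=d(v,T_a)-q-\delta|T_a\cap C(v)|/|T_a|$. As $|T_a|\,g_a=(\hat B-B-pI)\1_{T_a}$, we have $\|g_a\|^2\le25n/s_0$. Call $v$ \emph{exceptional for $a$} if $|g_a(v)|>0.04\delta$. Since $s_0^2\ge2\cdot10^5n/\delta^3$, the number of such vertices is at most $15625n/(\delta^2s_0)\le\delta s_0/10$.

By~\eqref{eq:accepted}, if $v\in T_a$ is not exceptional for $a$, then $C(v)$ contains at least $0.92|T_a|$ vertices of $T_a$. So there is a unique cluster $C_{i(a)}$ with this property, and the set $Q_a:=T_a\setminus C_{i(a)}$ has at most $\delta s_0/10$ vertices.

The map $a\mapsto i(a)$ is injective. Otherwise $i(a)=i(b)$ for some $a\ne b$. All but a fraction $\delta/5$ of the vertices $v\in T_b$ then lie in $C_{i(a)}$ and are not exceptional for $a$, so they have $d(v,T_a)\ge q+0.88\delta$. This gives $d(T_b,T_a)\ge q+0.68\delta$, contrary to~\eqref{eq:accepted}.

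Suppose that $\mathcal A:=\{a:Q_a\ne\emptyset\}$ is nonempty. By injectivity, the sets $C_{i(a)}\setminus T_a$ for $a\in\mathcal A$ are disjoint subsets of $\bigcup_{b\in\mathcal A}Q_b$. Hence $|C_{i(a)}\setminus T_a|\le\delta s_0/10$ for some $a\in\mathcal A$. By $\mathcal E$, a vertex $v\in Q_a$ has at most
\[(q+\delta/100)|C_{i(a)}|+|Q_a|\le(q+0.21\delta)|T_a|\]
neighbors in $T_a$, again contrary to~\eqref{eq:accepted}. So the sets $T_a$ lie in distinct clusters. Since they cover $[n]$, they are the clusters.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Draw the random choices of all three steps of Algorithm~\ref{alg:main} in advance, so that the result of each procedure is defined whether or not it is reached.

All steps take polynomial time. By Lemma~\ref{lem:check}, the output is wrong only if $\mathcal E$ fails, an estimate in a check is inaccurate, or the dense mode fails. By~\eqref{eq:E} and Theorem~\ref{thm:large}, these events have total probability at most $e^{-\Omega(\delta^2s)}+2\eta n^{-10}$. This is at most $\eta$ if $\kappa$ is large enough, which proves a).

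Take also $\kappa\ge10^7$. If $\lambda\ge3\cdot10^6\log n$, Lemmas~\ref{lem:fast} and~\ref{lem:check} show that the algorithm stops in Step 1 except with probability $n^{-10}$. The later steps take time $O(n^5)$ and so add $o(1)$ to the expectation. Lemma~\ref{lem:fast} and the cost of the check now give b), and also c) in this case.

If $\lambda<3\cdot10^6\log n$, then $n^{1.7}\le n^2e^{-\lambda/\kappa}$. Algorithm~\ref{alg:fast} reads at most $n^{1.7}$ entries in expectation. Except with probability $n^{-10}$, the algorithm stops by the end of Step 2 and the sparse mode reads $O(n^{1.7}+n^2e^{-\lambda/2048})$ entries, by Theorem~\ref{thm:large} with $\tau'\ge s/2$. Adding the two checks gives c).
\end{proof}

\section{A matching lower bound}\label{sec:lower}

We compare $\CC$ with partitions that differ from it in one or two vertices. This is the change-of-measure method of the bandit literature~\cite{KCG}. The device of swapping two items, stopping early and averaging over permutations is in the spirit of~\cite{SJR}.

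\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We may assume that no entry is read twice and that $s_1\ge\cdots\ge s_k$. The relative entropy between Bernoulli laws with means $p$ and $q$, in either order, is at most $\delta^2/\nu$. Suppose that two partitions $\CC\ne\CC'$ give different edge probabilities only on a set $\Gamma$ of pairs. By the chain rule, the relative entropy between the two laws of the transcript (including the algorithm's random choices), up to any stopping time, is at most
\begin{equation}\label{eq:kl}
\frac{\delta^2}\nu\,\E_{\CC}[\text{number of entries in $\Gamma$ revealed by that time}].
\end{equation}

\emph{The term $n\log(1/\eta)$.} Fix $\CC$. If $s_1\le n/2$, list the vertices cluster by cluster and pair position $j$ with position $j+\lfloor n/2\rfloor$, for $j\le\lfloor n/2\rfloor$. Each pair meets two clusters, and swapping it gives a partition $\CC'$. If $s_1>n/2$, obtain $\CC'$ by moving any one vertex from $C_1$ to $C_2$. In both cases we have at least $\lfloor n/2\rfloor$ alternatives with minimum size at least $s$, and they alter disjoint sets of vertices.

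The algorithm outputs $\CC$ with probability at least $1-\eta$ under $\CC$ and at most $\eta$ under $\CC'$. So for the full transcript,~\eqref{eq:kl} is at least $(1-2\eta)\log\frac{1-\eta}\eta\ge\frac12\log\frac1\eta$. An entry lies in $\Gamma$ for at most two alternatives. Summing over the alternatives gives the bound $\Omega(\nu\delta^{-2}n\log(1/\eta))$.

\emph{The term $\Phi$.} Let $t:=1+\lfloor\nu/(50\delta^2)\rfloor$. Fix $i\ne j$, $u\in C_i$ and $v\in C_j$, and let $\CC'$ be obtained by swapping $u$ and $v$. Now $\Gamma$ consists of the pairs joining $\{u,v\}$ to the rest of $C_i\cup C_j$. It splits into the set $\Gamma_1$ of those that join clusters $i$ and $j$ under $\CC$ and the set $\Gamma_2$ of those that do so under $\CC'$.

Stop the algorithm when it requests its $t$th entry of $\Gamma$, before the entry is revealed. By~\eqref{eq:kl} and Pinsker's inequality, the two laws of the stopped transcript are within $0.1$ in total variation. Under $\CC$, the algorithm halts before this request with output $\CC$ with probability at most $\eta+0.1$, and with another output with probability at most $\eta$. So with probability at least $0.7$ it makes $t$ requests in $\Gamma$, and then at least $t/2$ of them lie in $\Gamma_1$ or at least $t/2$ lie in $\Gamma_2$. Transferring the second event to $\CC'$ loses at most $0.1$, and therefore
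\[\E_{\CC}[\text{entries read in }\Gamma_1]+\E_{\CC'}[\text{entries read in }\Gamma_2]\ge0.3t.\]

Now let $\CC$, $u\in C_i$ and $v\in C_j$ be uniformly random. The triple $(\CC',v,u)$ has the same law as $(\CC,u,v)$. Let $e_{ij}$ be the expected number of entries read between clusters $i$ and $j$. Each term on the left averages to at most $e_{ij}(1/s_i+1/s_j)$, so $e_{ij}\ge0.075\,t\min\{s_i,s_j\}$. Summing over $i<j$ gives $\Omega(\nu\delta^{-2}(\Phi-n))$. Together with the first bound, this proves the theorem.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:norm}}\label{app:norm}

Let $M:=|W|\ge1$ and $\Delta:=\hat B[W]-B[W]$, which has zero diagonal. For a unit vector $x$, the form $x^\top\Delta x=2\sum_{u<v}x_ux_v\Delta_{uv}$ is a sum of independent centered terms. They lie in intervals whose squared lengths sum to $4\sum_{u<v}x_u^2x_v^2\le2$. Hoeffding's bound gives
\[\Pr\left[|x^\top\Delta x|>2\sqrt M\right]\le2e^{-4M}.\]
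The unit sphere has a $\frac14$-net of at most $9^M$ points, and $\|\Delta\|$ is at most twice the maximum of $|x^\top\Delta x|$ over such a net. Hence $\Pr[\|\Delta\|>4\sqrt M]\le2\cdot9^Me^{-4M}\le e^{-M}$.\qed

\end{document}
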